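# Competing with Valid Linear Prediction Intervals: A Sharp Statistical-Query Threshold at Twice the Width for Coverage above One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval can have the right conditional coverage even though neither endpoint is a quantile of fixed level. Relaxed quantile regression was designed to turn this freedom into narrower intervals. We ask how much of it an efficient learner can use. Suppose that some interval with linear endpoints and width at most a known $W$ has conditional coverage $\alpha>1/2$. The noise and the bounded covariates in $\mathbb R^d$ are otherwise arbitrary. For every fixed $C>2$, we learn intervals of width at most $CW$ and marginal coverage $\alpha-\varepsilon$, in time polynomial in $d$, $1/\varepsilon$ and the logarithm of a coefficient bound. The constant two is optimal for statistical query algorithms. For fixed $1<C<2$, polynomially bounded coefficients and small $\varepsilon\ge 1/d$, their complexity is $d^{\Theta(\log(1/\varepsilon))}$, although exhaustive search attains $C=1$ from $O(d/\varepsilon^2)$ examples. For $\alpha<1/2$, the lower bound holds for every constant $C$. Finally, for $\alpha>1/2$, extra width is only needed occasionally. A randomized polynomial-time predictor exceeds the width of the valid interval by at most any fixed fraction of $W$, except with any fixed small probability.

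## 1 Introduction

Prediction intervals are judged by their coverage and their width. Quantile regression (Koenker & Bassett, 1978) obtains coverage by fixing two quantile levels in advance, which wastes width when the noise is skewed. Pouplin et al. (2024) pointed out that coverage constrains only the difference between the two levels. Their Relaxed Quantile Regression (RQR) trains a two-output model without specifying either level.

This raises a question that their coverage analysis does not address. *If the model class contains a narrow valid interval, can we efficiently learn one that is comparably narrow?* The way in which miscoverage is split between the two sides may vary arbitrarily with the input. No conditional quantile need then belong to the class, or even be learnable.

We study this question for linear models. Since coverage is the requirement and width is the objective, we ask that the coverage error vanish at a polynomial rate as resources grow. We make three **contributions**.

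**(1)** For $\alpha>1/2$, we give a polynomial-time learner for every width ratio $C>2$ (Theorem 3.1).

**(2)** We prove superpolynomial statistical query lower bounds for every $C<2$, and for every $C$ when $\alpha<1/2$ (Theorem 3.2).

**(3)** For $\alpha>1/2$, we determine how often the extra width is needed. If near-optimal width may fail with probability $\zeta$, the exponent of the statistical query cost is of order $\log(1/\zeta)$, independently of the coverage error (Theorems 3.2 and 3.3).

## 2 Background

**Valid linear intervals.** Let $(X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$ and $\|X\|_2\le1$. One coordinate of $X$ may serve as an intercept. We write $|I|$ for the length of an interval, $\alpha\in(0,1)$ for the target coverage, and $\lambda=2\alpha-1$.

**Definition 2.1.** Let $W>0$ and $R\ge2$. The interval $I^*(x)=[\langle u,x\rangle,\langle v,x\rangle]$ is *$(W,R)$-valid* if $\|u\|_2,\|v\|_2\le RW$ and, almost surely,
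$$|I^*(X)|\le W,\qquad \mathbb P\big(Y\in I^*(X)\mid X\big)\ge\alpha .$$

The learner knows $\alpha$, $W$ and $R$. It may output any interval predictor, linear or not. We assume no density, symmetry or moment condition on the noise.

**Cost.** A *statistical query* (SQ) learner submits functions $\varphi(x,y)\in[-1,1]$ and receives $\mathbb E\varphi(X,Y)$ up to an adversarial error bounded by a tolerance (Kearns, 1998). It has *cost* $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$.

Our learners also run in time $T$, and their queries and predictors can be evaluated in time $T$. Time counts real arithmetic operations, including square roots and exponentials. By Hoeffding's inequality, $O(T^3\log(T/\delta))$ independent examples suffice to answer all queries with probability $1-\delta$. Our upper bounds are therefore ordinary learning algorithms. Our lower bounds place no limit on computation between queries.

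**Evaluation.** We require marginal coverage $\mathbb P(Y\in\hat I(X))\ge\alpha-\varepsilon$ and compare $|\hat I(X)|$ with $CW$. Table 1 summarizes the results.

| Coverage | Width requirement | Optimal SQ cost |
|---|---|---|
| $\alpha>1/2$ | $C>2$, always | $\mathrm{poly}(d,1/\varepsilon)$ |
| $\alpha>1/2$ | $1<C<2$, always | $d^{\Theta(\log(1/\varepsilon))}$ |
| $\alpha>1/2$ | $1<C<2$, except with probability $\zeta$ | $d^{\Theta(\log(1/\zeta))}$ |
| $\alpha<1/2$ | any $C$, always | $d^{\Omega(\log(1/\varepsilon))}$ |

*Table 1. **The cost of narrow intervals.** Here $\alpha$ and $C$ are fixed, $R=d$, and $1/d\le\varepsilon\le\zeta\le c(\alpha,C)$.*

## 3 The Factor-Two Threshold

### 3.1 Where Existing Methods Fall Short

The usual losses have no bounded width ratio, even without covariates. Let $\alpha>1/2$, and let $Y$ be uniform on $[0,1]$ with probability $\alpha$ and uniform on $[L,L+1]$ otherwise. The interval $[0,1]$ is valid, but the equal-tailed interval has width at least $L-1$. The first-order conditions of RQR force its interval to have mass $\alpha$ and conditional mean $\mathbb EY$ (see De Leon et al., 2026). It therefore meets $[0,1]$ and contains $\mathbb EY$, so its width is at least $(1-\alpha)L-1$.

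There is no statistical obstacle. The slabs $\{|y-\langle w,x\rangle|\le W/2\}$ have VC dimension $O(d)$, and the slab around the midpoint of $I^*$ has coverage at least $\alpha$. Maximizing empirical coverage thus attains $C=1$ from $O(d/\varepsilon^2)$ examples. However, this search is essentially least quantile of squares regression, which is NP-hard in general (Bernholt, 2006).

### 3.2 A Resolution: Refuting Wide Forecasts

Our learner maintains a working forecast $Q_x$ of the response, which need not approach the true conditional law. If $Q_x$ has a short interval of nearly nominal mass, the learner reports it. Otherwise it constructs a low-degree polynomial test that separates $Q_x$ from every law compatible with a valid interval. Boosting against these tests makes the second case rare.

Constants in $O(\cdot)$ depend only on $\alpha$ unless stated otherwise. All proofs are in Appendix B.

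**Theorem 3.1 (Every Ratio above Two).** *Let $\alpha>1/2$ and $\gamma,\varepsilon\in(0,1/2]$. There is a learner of cost*
$$\big(d/(\gamma\varepsilon)\big)^{O(1/\gamma)}\log R$$
*which, whenever a $(W,R)$-valid interval exists, outputs a deterministic predictor satisfying*
$$\mathbb P(Y\in\hat I(X))\ge\alpha-\varepsilon,\qquad |\hat I(x)|\le(2+\gamma)W\quad\text{for all }x .$$

The exponent does not depend on $\varepsilon$. For SQ learners, this is impossible at any ratio below two.

**Theorem 3.2 (No Ratio below Two).** *Fix either $\alpha>1/2$ and $1\le C<2$, or $\alpha<1/2$ and any $C\ge1$. There is $c=c(\alpha,C)>0$ such that the following holds for $1/d\le\varepsilon\le c$. Suppose that, on every distribution with a $(W,d)$-valid interval of constant width $W$, an SQ learner outputs with probability at least $2/3$ a possibly randomized predictor satisfying*
$$\mathbb P(Y\in\hat I(X))\ge\alpha-\varepsilon,\qquad \mathbb P(|\hat I(X)|>CW)\le\varepsilon .$$
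*Then its cost is at least $d^{\,c\log(1/\varepsilon)}$.*

For $\alpha>1/2$, the hard instances have independent Bernoulli covariates and a response that takes three values.

**Widening only occasionally.** The barrier disappears if a small fixed fraction of predictions may be wide. We can then also follow the varying width of a heteroskedastic interval.

**Theorem 3.3 (Near-Optimal Width on Most Predictions).** *Let $\alpha>1/2$, $\gamma\in(0,1/2]$ and $0<\varepsilon\le\zeta\le1/2$. There is a learner of cost*
$$\big(d/(\gamma\varepsilon)\big)^{O(\gamma^{-1}\log(1/\zeta))}\log R$$
*which, whenever a $(W,R)$-valid interval exists, outputs a randomized predictor with coverage at least $\alpha-\varepsilon$ and width always at most $4W$. Simultaneously for every $(W,R)$-valid $I^*$,*
$$\mathbb P\big(|\hat I(X)|>|I^*(X)|+\gamma W\big)\le\zeta .$$

In particular, $\mathbb E|\hat I(X)|\le\mathbb E|I^*(X)|+(\gamma+4\zeta)W$. For the upper bound in the second row of Table 1, take $\zeta=\varepsilon$ and replace every interval longer than $(1+\gamma)W$ by a point. This loses at most another $\varepsilon$ of coverage.

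### 3.3 Analysis of the Refutation Step

Let $Q$ be a law with full support on a finite set $\Gamma\subset\mathbb R$. Call $(P,a,b)$ *admissible* if $P$ is a law on $\Gamma$, $0\le b-a\le2$, and $P([a,b])\ge\alpha$. A *test of degree $k$* is a function $f(y;a,b)$ that, for each $y\in\Gamma$, is a polynomial of degree at most $k$ in $(a,b)$. Its *advantage* is
$$\operatorname{Adv}(f)=\mathbb E_P f(Y;a,b)-\mathbb E_Q f(Y;a,b).$$

To detect a coverage deficit $\varepsilon$, one could approximate $\mathbf 1\{a\le y\le b\}$ to accuracy $\varepsilon$. That requires degree growing like $\log(1/\varepsilon)$. The next lemma instead achieves an error *relative* to the deficit. Write $3J$ for the interval with the same centre as $J$ and three times its length.

**Lemma 3.4 (Relative-Error Test).** *Let $\alpha>1/2$, $0<\gamma\le1/10$, $h=1+\gamma$, $0<\delta\le1/2$ and $0<S\le2$. Suppose that an interval $J$ of length $2h$ satisfies*
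$$Q(J)\ge\alpha-S,\qquad Q(3J)\le\alpha+S .$$
*Then there is a test $f$ of degree $k=O(\gamma^{-1}\log(1/\delta))$ such that every admissible triple satisfies*
$$\operatorname{Adv}(f)\ \ge\ \min\big\{S,\ \alpha-Q([a-\gamma,b+\gamma])\big\}-\delta S .$$
*The test is efficiently computable, and its coefficients have magnitude at most $(2+\max_{y\in\Gamma}|y|)^{O(k)}$.*

The factor two now comes from inclusion–exclusion. The interval $3J$ is the union of two intervals of length $2|J|$ that intersect in $J$. If neither has mass $\alpha$, then
$$Q(3J)-\alpha\le\alpha-Q(J).\tag{1}$$
So the lemma applies with $S$ equal to the deficit of $J$, however small that deficit is.

## 4 Conclusion

When a linear interval has conditional coverage above one half, two is the threshold for the width ratio that SQ learners can guarantee at polynomial cost with vanishing coverage error. Near-optimal mean width remains available, up to any fixed fraction of $W$. These are complexity results: our exponents are large, our predictors are nonlinear, and their coverage is marginal. The boundary cases $C=2$ and $\alpha=1/2$ remain open, as does hardness for algorithms outside the SQ model.

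## A Extended Related Work

**Width optimization.** On rich classes of distributions, no pointwise loss elicits the shortest interval (Brehmer & Gneiting, 2021). Chen et al. (2021a) and Le Bars & Humbert (2025) prove statistical guarantees for solutions of nonconvex empirical width problems. Gao et al. (2025) give efficient approximations for confidence sets of a single high-dimensional distribution.

**Robust regression.** Definition 2.1 is a regression analogue of Massart noise. For halfspaces under that noise, Diakonikolas et al. (2019) give a distribution-free learner, and Diakonikolas & Kane (2022) prove SQ hardness. Diakonikolas et al. (2021) treat regression with exact inliers, which corresponds to $W=0$.

Chen et al. (2021b) obtain $L_2$ guarantees for arbitrary covariates under Huber contamination with mean-zero inlier noise. Converting such a bound into coverage through Chebyshev's inequality costs a width factor of order $\varepsilon^{-1/2}$. Kane et al. (2017) recover a univariate polynomial to about twice the noise level under uniform or Chebyshev designs. Their factor measures distance to the truth and yields an interval ratio of about three. We know of no earlier constant width ratio under Definition 2.1 in time polynomial in both $d$ and $1/\varepsilon$.

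**Techniques.** Lemma B.2 is the standard boosting argument for multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021; see also Gopalan et al., 2022). Lemma B.1 combines the ellipsoid method with the covariate normalization used in the Massart literature. The lower bound uses orthogonality (Blum et al., 1994), moment matching (Diakonikolas et al., 2017), and the set designs of Nisan & Wigderson (1994). The main new ingredients are Lemma 3.4 and the instances in Appendix B.5.

## B Theory and Proofs

In B.1–B.4 we have $\alpha>1/2$. We assume $\gamma\le1/10$ and $\varepsilon\le\zeta\le\lambda/8$, and prove Theorems 3.1 and 3.3 with $5\gamma,5\varepsilon,5\zeta$ in their conclusions. Dividing the parameters by a constant depending on $\alpha$ gives the stated versions.

### B.1 Proof of Lemma 3.4

We use the following known fact (Gilyén et al., 2019, Lemma 25 of the full version). For $\rho,\eta\in(0,1/2)$, there is an efficiently computable polynomial $\Pi$ of degree $O(\rho^{-1}\log(1/\eta))$ such that $|\Pi|\le1$ on $[-2,2]$ and $|\Pi(x)-\operatorname{sign}x|\le\eta/2$ for $\rho\le|x|\le2$.

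Take $\rho=\gamma/40$ and set
$$\sigma_\eta(s)=\left(\frac{1+\Pi\big((s+\gamma/2)/20\big)}{2-\eta/2}\right)^2 .$$
This polynomial is nonnegative on $\mathbb R$, has degree $D=O(\gamma^{-1}\log(1/\eta))$, and satisfies
$$\sigma_\eta\le1+\eta\text{ on }[-20,20],\qquad \sigma_\eta\ge1\text{ on }[0,20],\qquad \sigma_\eta\le\eta\text{ on }[-20,-\gamma].\tag{2}$$
The extremal growth property of Chebyshev polynomials gives, for all real $s$,
$$\sigma_\eta(s)\le2\max\{1,|s|/10\}^D.\tag{3}$$

**Construction.** Put $\eta=\delta\lambda/36$, $t=(a+b)/2$ and $I^+=[a-\gamma,b+\gamma]$. Define
$$q(y)=\sigma_\eta(y-a)\,\sigma_\eta(b-y).$$
For admissible triples, $q\ge0$ everywhere and $q\ge1$ on $[a,b]$.

Let $m\in\Gamma$ be a median of $Q$, and put $r=|t-m|$. Set $\operatorname{sg}(y)=\operatorname{sign}(y-m)$ for $y\ne m$. Since $m$ is a median, we can choose $\operatorname{sg}(m)\in[-1,1]$ so that $\mathbb E_Q\operatorname{sg}=0$. If $r>1$, then $[a,b]$ lies strictly on one side of $m$. Hence, for odd $K$,
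$$\operatorname{Adv}\big(\operatorname{sg}(y)(t-m)^K\big)\ge\begin{cases}\lambda r^K,&r>1,\\-1,&r\le1.\end{cases}\tag{4}$$

Next define a *core* $g$ and a *fringe* $\phi$, both functions from $\Gamma$ to $[0,1]$.

- *Large case, $S>\lambda/10$.* Put $g=0$ and $\phi=\mathbf 1_{[m-6,m+6]}$.
- *Small case, $S\le\lambda/10$.* Delete $Q$-mass $2S$ from each end of $J$, splitting atoms if necessary. Let $g(y)$ be the fraction of the atom at $y\in J$ that remains, with $g=0$ outside $J$. Put $\phi=\mathbf 1_{3J}-g$.

In the small case $Q(J)>1/2$, so $m\in J$. The hypotheses on $J$ also give
$$\mathbb E_Qg\ge\tfrac12,\qquad 3S\le\alpha-\mathbb E_Qg\le5S,\qquad \mathbb E_Q\phi\le6S .$$
In both cases, $\phi$ is supported within distance $6$ of $m$, and $\mathbb E_Q\phi\le10S/\lambda$.

Write $J=[c-h,c+h]$ and $\kappa(t)=1-\big((t-c)/(2h)\big)^{2l}$. The test is
$$f=\underbrace{\kappa(t)g(y)+q(y)\phi(y)}_{f_0}\ +\ \eta S\operatorname{sg}(y)(t-m)^K .$$
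Here $l$ is the least positive integer with $(1-\gamma/6)^{2l}\le\eta$, and $K$ is the least odd integer with $\eta\lambda(1+\gamma/2)^{K-2D}\ge41/\lambda$. These choices give the degree bound. The coefficient bound holds because a polynomial of degree $D$ that is bounded by $2$ on $[-1,1]$ has coefficients of size $e^{O(D)}$.

**Step 1: the core needs no approximation.** In the small case, we claim that every admissible triple satisfies
$$\operatorname{Adv}(f_0)\ge\max\{\kappa(t),0\}\,(\alpha-\mathbb E_Qg)-\mathbb E_Q[q\phi].\tag{5}$$

If $|t-c|\le2h$, then $0\le\kappa\le1$ and $[a,b]\subset3J$. Thus $f_0\ge\kappa\,(g+\phi)=\kappa$ on $[a,b]$, and $f_0\ge0$ elsewhere. So $\mathbb E_Pf_0\ge\alpha\kappa$, which gives (5).

If $|t-c|>2h$, then $\kappa<0$ and $[a,b]$ is disjoint from $J$. Thus $\mathbb E_Pg\le1-\alpha<\mathbb E_Qg$, and the term $\kappa g$ has nonnegative advantage. Since $q\phi\ge0$, (5) follows again.

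**Step 2: distant intervals.** Suppose $r>1+\gamma/2$. On the support of $\phi$, both $|y-a|$ and $|b-y|$ are at most $r+7$, so (3) gives $q\le4r^{2D}$. In both cases, therefore,
$$\operatorname{Adv}(f_0)\ge-\mathbb E_Q[q\phi]\ge-40Sr^{2D}/\lambda .$$
By (4) and the choice of $K$, the last term of $f$ has advantage at least $41Sr^{2D}/\lambda$. Hence $\operatorname{Adv}(f)\ge S$.

**Step 3: nearby intervals.** Suppose $r\le1+\gamma/2$. By (2), $q\le\mathbf 1_{I^+}+3\eta$ on the support of $\phi$. Therefore
$$\mathbb E_Q[q\phi]\le\mathbb E_Q[\phi\mathbf 1_{I^+}]+30\eta S/\lambda .$$
By (4), the last term of $f$ has advantage at least $-\eta S$.

In the large case, $\phi=1$ on $[a,b]$, so $\mathbb E_Pf_0\ge\alpha$. This gives $\operatorname{Adv}(f)\ge\alpha-Q(I^+)-\delta S$.

In the small case, $|t-c|\le2h-\gamma/2$, so $\kappa(t)\ge1-\eta$. By (5),
$$\operatorname{Adv}(f)\ge\alpha-\mathbb E_Q[g+\phi\mathbf 1_{I^+}]-36\eta S/\lambda .$$
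If $I^+$ contains the support of $g$, the expectation is at most $Q(I^+)$. Otherwise $I^+$ lies strictly to one side of some point of that support. It then misses all the mass deleted from the opposite end of $J$, so the expectation is at most $Q(3J)-2S\le\alpha-S$. Since $36\eta/\lambda=\delta$, the lemma follows. ∎

### B.2 Reducing the Range

Rescale $Y$ so that $W=2-\gamma$. Let $\mathcal W$ be the set of $w$ with $\|w\|_2\le2R+1$ and
$$\mathbb P\big(|Y-\langle w,X\rangle|\le2\mid X\big)\ge\alpha\quad\text{almost surely}.$$
For every valid interval, $\mathcal W$ contains $u$, $v$, and the unit ball around $(u+v)/2$.

**Lemma B.1.** *Let $B=20d^2/(\lambda\varepsilon)$. If a valid interval exists, then at cost $\mathrm{poly}(d/\varepsilon)\log R$ one can find $\hat w$ and a matrix $A$ such that*
$$\mathcal W\subset\{\hat w+A\theta:\|\theta\|_2\le1\},\qquad \mathbb P(\|A^\top X\|_2>B)\le\varepsilon .$$

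*Proof.* Start with the ball of radius $2R+1$ and maintain the inclusion. Put
$$Z=A^\top X,\qquad U=\frac{Z}{\|Z\|_2}\mathbf 1\{\|Z\|_2>B\},\qquad s=\operatorname{sign}(Y-\langle\hat w,X\rangle).$$
Take $\hat w+A\theta\in\mathcal W$ with $\|\theta\|_2\le1$, and let $t=\langle\theta,Z\rangle$. If $|t|>2$, then $s=\operatorname{sign}t$ with conditional probability at least $\alpha$. Hence $\mathbb E[st\mid X]\ge\lambda|t|-4$ for every value of $t$. Since $|U_i|\le1$, each of the $2d$ vectors
$$g_{i,\pm}=\mathbb E[(s\pm\lambda U_i)U]$$
satisfies $\langle g_{i,\pm},\theta\rangle\ge-4/B$. Estimate all of them to Euclidean error $1/B$.

Suppose every estimate has norm below $10d/B$. Then every true norm is below $\lambda\varepsilon/d$. The $i$th coordinate of $g_{i,+}-g_{i,-}$ is $2\lambda\,\mathbb EU_i^2$, so $\mathbb P(\|Z\|_2>B)=\sum_i\mathbb EU_i^2\le\varepsilon$, and we stop.

Otherwise, normalizing a large estimate gives a unit vector $e$ with $\langle e,\theta\rangle\ge-1/(2d)$ for every such $\theta$. We apply the shallow-cut ellipsoid step (Grötschel et al., 1988, Section 3.3). It encloses $\{\|\theta\|_2\le1,\ \langle e,\theta\rangle\ge-1/(2d)\}$ in an explicit ellipsoid whose volume is at most $\exp(-1/(20d))$ times that of the unit ball. Since $\mathcal W$ contains a unit ball, there are $O(d^2\log R)$ such steps. ∎

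From now on, let $z=A^\top x$ and $\mathcal G=\{x:\|z\|_2\le B\}$. If the residual $Y-\langle\hat w,X\rangle$ lies in $[-B,B]$, round it to the nearest multiple of $\gamma$. Otherwise replace it by the overflow value $\dagger=B+20$. Call the result $\bar Y$. It takes values in a set $\Gamma$ of size $O(B/\gamma)$. Let $P_x$ be its conditional law.

For any valid interval, write $u=\hat w+A\theta_u$ and $v=\hat w+A\theta_v$ with $\|\theta_u\|_2,\|\theta_v\|_2\le1$. Set
$$a(x)=\langle\theta_u,z\rangle-\gamma/2,\qquad b(x)=\langle\theta_v,z\rangle+\gamma/2 .$$
For almost every $x\in\mathcal G$, the triple $(P_x,a(x),b(x))$ is admissible, and
$$b(x)-a(x)=|I^*(x)|+\gamma,\qquad P_x(\dagger)\le1-\alpha .\tag{6}$$

### B.3 From Tests to Predictors

**Lemma B.2.** *Let $\Psi$ be a finite family of functions $\psi(x,Q,y)\in[-1,1]$, and let $\tau\in(0,1)$. In $O(\tau^{-2}\log|\Gamma|)$ rounds, each with $|\Psi|$ queries of tolerance $\tau/8$, one can find fully supported laws $Q_x$ such that*
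$$\Big|\mathbb E\Big[\psi(X,Q_X,\bar Y)-\sum_yQ_X(y)\psi(X,Q_X,y)\Big]\Big|\le\tau\qquad\text{for all }\psi\in\Psi .$$

*Proof.* Start with uniform $Q_x$ and estimate each discrepancy to within $\tau/4$. Stop if all estimates have magnitude at most $3\tau/4$. Otherwise some discrepancy has a known sign and magnitude at least $\tau/2$. Multiply $Q_x(y)$ by $\exp(\pm\tau\psi(x,Q_x,y)/2)$, using that sign, and normalize.

By Hoeffding's lemma, $\mathbb E[-\log Q_X(\bar Y)]$ decreases by at least $\tau^2/4-\tau^2/8$. It starts at $\log|\Gamma|$ and is nonnegative, which bounds the number of rounds. To evaluate $Q_x$, replay the updates at $x$. ∎

A *rule of degree $k$* is an efficiently computable map that either accepts or rejects each fully supported $Q$, subject to two conditions.

- If it accepts, it reports a possibly random interval of expected $Q$-mass at least $\alpha-\varepsilon$. Every possible report has length at most $7$ and $Q$-mass above $1/2$.
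- If it rejects, it supplies a test $f_Q$ of degree $k$, with coefficients of size $B^{O(k)}$, whose advantage is at least $\varepsilon/2$ for every admissible triple.

Set $f_Q=0$ for accepted $Q$. Given laws $Q_x$, define the predictor as follows. If $x\in\mathcal G$ and $Q_x$ is accepted, extend the report by $\gamma/2$ on each side and translate it by $\langle\hat w,x\rangle$. Otherwise output a single point.

**Lemma B.3.** *Fix a rule of degree $k$. Let $F_Q$ be any further efficiently computable family of tests with the same degree and coefficient bounds. At cost $(B/\gamma)^{O(k)}$, one can find laws $Q_x$ whose predictor has coverage at least $\alpha-5\varepsilon$, and such that every valid interval satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(X)\operatorname{Adv}(F_{Q_X})\big]\le\varepsilon .$$
*The advantage is evaluated at $(P_X,a(X),b(X))$ against $Q_X$.*

*Proof.* Let $\Lambda=B^{O(k)}\ge1$ bound the coefficients. Apply Lemma B.2 with
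$$\tau=\frac{\varepsilon^2}{2(k+1)^2(2dB)^k\Lambda}$$
to the following functions, each multiplied by $\mathbf 1_{\mathcal G}(x)$:

1. $c_{ij}(Q,y)\,z^\nu/(\Lambda B^k)$, where $c_{ij}$ is the coefficient of $a^ib^j$ in $f_Q$ or in $F_Q$, and $z^\nu$ is a monomial of degree at most $k$;
2. the probability that the report for $Q$ contains $y$, taken to be zero if $Q$ is rejected;
3. $\mathbf 1\{Q(\dagger)>1/2,\ y=\dagger\}$.

There are $d^{O(k)}$ functions, and none depends on the valid interval.

For $i+j\le k$, the function $a(x)^ib(x)^j$ is a polynomial in $z$ whose coefficients have absolute sum at most $(2d)^k$. The first family therefore bounds both $|\mathbb E[\mathbf 1_{\mathcal G}\operatorname{Adv}(F_{Q_X})]|$ and $|\mathbb E[\mathbf 1_{\mathcal G}\operatorname{Adv}(f_{Q_X})]|$ by $\varepsilon^2/2$. This proves the displayed claim and gives
$$\mathbb P(X\in\mathcal G,\ Q_X\text{ rejected})\le\varepsilon .$$

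By the second function, the probability that $X\in\mathcal G$ and the report contains $\bar Y$ is at least $(\alpha-\varepsilon)(1-2\varepsilon)-\tau\ge\alpha-4\varepsilon$. By the third function and (6),
$$\mathbb P(X\in\mathcal G,\ Q_X(\dagger)>1/2)\le2\tau/\lambda\le\varepsilon .$$
When $Q_X(\dagger)\le1/2$, a report contains an ordinary grid point and is too short to contain $\dagger$ as well. If it contains $\bar Y$, the predictor therefore contains $Y$. Coverage is at least $\alpha-5\varepsilon$. ∎

### B.4 Proofs of the Upper Bounds

In both proofs, $J$ is an interval of length $2h$ with maximal $Q$-mass. For every admissible triple, $I^+=[a-\gamma,b+\gamma]$ has length at most $2h$, so
$$Q(I^+)\le Q(J).\tag{7}$$

**Proof of Theorem 3.1.** If some interval of length $4h$ has $Q$-mass at least $\alpha-\varepsilon$, accept and report it. Otherwise reject.

For a rejected $Q$, put $S=\alpha-Q(J)>\varepsilon$. Inequality (1) gives $Q(3J)\le\alpha+S$. By (7), Lemma 3.4 with $\delta=1/2$ supplies a test of advantage at least $S/2>\varepsilon/2$.

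This is a rule of degree $O(1/\gamma)$. Lemmas B.1 and B.3, with $F_Q=0$, give the cost and coverage. The width is at most
$$4h+\gamma=4+5\gamma\le(2+5\gamma)W .\qquad∎$$

**Proof of Theorem 3.3.** Put
$$\omega=\max\{0,Q(3J)-\alpha\},\qquad\beta=\varepsilon+\zeta\omega .$$
Let $I$ be a shortest interval with $Q(I)\ge\alpha-\beta$, and let $\ell=|I|$. Reject if $\ell>2h$. Otherwise report $I$, except that when $\omega>0$ we report $3J$ with probability $\zeta$.

*The reports are adequate.* If $\omega=0$, the reported mass is at least $\alpha-\varepsilon$. If $\omega>0$, its expectation is at least
$$(1-\zeta)(\alpha-\beta)+\zeta(\alpha+\omega)\ge\alpha-\varepsilon .$$
Every report has length at most $6h<7$ and mass at least $\alpha-\varepsilon-\zeta>1/2$.

*Rejected laws are refutable.* For a rejected $Q$, we have $\beta':=\alpha-Q(J)>\beta$. Apply Lemma 3.4 with $S=\max\{\beta',\omega\}$ and $\delta=\zeta/2$. Since $\zeta S\le\beta'$, (7) shows that the advantage is at least $\beta'/2\ge\varepsilon/2$. We thus have a rule of degree $O(\gamma^{-1}\log(1/\zeta))$.

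*Accepted intervals are usually short.* For an accepted $Q$, apply Lemma 3.4 with $S=\beta/\zeta$ and $\delta=\zeta/2$. Its hypotheses hold because $Q(J)\ge\alpha-\beta$ and $\max\{\beta,\omega\}\le S\le2$. Call the resulting test $f$.

If $b-a<\ell-2\gamma$, minimality of $\ell$ gives $\alpha-Q(I^+)>\beta$, so $\operatorname{Adv}(f)\ge\beta/2$. For every admissible triple, (7) gives $\operatorname{Adv}(f)\ge-\omega-\beta/2\ge-3\beta/(2\zeta)$. Define
$$F_Q=\frac2\beta\,\sigma_{\zeta^2}\big(\ell-3\gamma-(b-a)\big)\,f ,$$
and set $F_Q=0$ for rejected $Q$. The multiplier of $f$ is nonnegative and does not depend on $y$. By (2), every accepted $Q$ therefore satisfies
$$\operatorname{Adv}(F_Q)\ge\mathbf 1\{\ell\ge b-a+3\gamma\}-3\zeta .$$

The degree of $F_Q$ is still $O(\gamma^{-1}\log(1/\zeta))$, and $1/\beta\le B$, so Lemma B.3 applies. Together with Lemma B.1, it gives the cost, the coverage, and
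$$\mathbb P\big(X\in\mathcal G,\ Q_X\text{ accepted},\ \ell\ge b-a+3\gamma\big)\le3\zeta+\varepsilon .$$
The wide report is used with probability at most $\zeta$. Hence, except with probability $5\zeta$, (6) gives
$$|\hat I(X)|\le|I^*(X)|+5\gamma\le|I^*(X)|+5\gamma W .$$
The width never exceeds $6h+\gamma\le4W$. ∎

### B.5 Proof of Theorem 3.2

In this subsection, constants depend on $\alpha$ and $C$. By scaling, we may choose any convenient $W$.

Let $M\ge4$ be an integer constant, $k\ge1$ an integer, and $N=Mk$. Let $\pi$ be the binomial law with parameters $N$ and a small constant $p\le1/2$. Call $\{0,\dots,2k\}$ the *bulk* and $\{N-k,\dots,N\}$ the *tail*. These sets are disjoint. A signed measure on $\{0,\dots,N\}$ is *matched* if its first $k$ moments equal its total mass times those of $\pi$. Matched measures form a vector space.

**Step 1: two matched measures.** Let $L_0,\dots,L_k$ be the Lagrange basis for the nodes $0,\dots,k$. For integers $s>k$,
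$$|L_j(s)|=\binom sj\binom{s-j-1}{k-j}\le4^s .$$
The bound $|L_j(s)|\le4^s$ also holds for $0\le s\le k$. For a signed measure $\mu$, define $(\mathcal I\mu)(j)=\sum_s\mu(s)L_j(s)$ on $\{0,\dots,k\}$. It has the same mass and first $k$ moments as $\mu$.

Consequently,
$$\nu=\pi\mathbf 1_{s\le2k}+\mathcal I(\pi\mathbf 1_{s>2k})$$
is matched, has mass one, and is supported on the bulk. Write $o=p/(1-p)$. For $j\le k$ and $s>2k$,
$$\frac{\pi(s)}{\pi(j)}\le\binom Ns o^{\,s-j}\le\big(eM\sqrt o/2\big)^s .$$
Hence $|\nu(j)/\pi(j)-1|\le\sum_{s\ge1}(2eM\sqrt o)^s$. Choose $p$, independently of $k$, so that this sum is at most $\min\{1/2,|\lambda|\}$.

Interpolating at the tail nodes instead gives a matched signed measure $H$ of mass one, supported on the tail. By reflection, $|H(s)|\le4^N$. Since $\pi(s)\ge p^N$, we have $|H|\le(4/p)^N\pi$.

**Step 2: a joint law for a hidden count and the response.** We construct finitely many nonnegative matched measures $\mu_y$, with positive masses $m_y$ summing to one, that have two properties.

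- **(P1)** Under the law $\mathbb P(s,Y=y)=\mu_y(s)$, an interval of width $W$ whose centre is affine in $s$ has coverage at least $\alpha$ conditional on $s$.
- **(P2)** Every fixed interval of length at most $CW$ has marginal $Y$-probability at most $\alpha-4\varepsilon$.

*Case $\alpha>1/2$ and $C<2$.* Take $W=2+8/M$, with $M$ large enough that $CW<4$. Take the centre to be $1+2s/N$. For $Y\in\{0,2,4\}$, set
$$\mu_0=\tfrac12\nu,\qquad \mu_2=\alpha\pi-\tfrac12\nu-4\varepsilon H,\qquad \mu_4=(1-\alpha)\pi+4\varepsilon H .$$
These measures sum to $\pi$. Since $0\le\nu\le2\alpha\pi$, they are nonnegative when $4\varepsilon(4/p)^N\le1-\alpha$.

On the bulk, the interval contains $0$ and $2$, and $\mu_0+\mu_2=\alpha\pi$. Between the bulk and the tail, it contains $2$, and $\mu_2=\alpha\pi$. On the tail, it contains $2$ and $4$, and $\mu_2+\mu_4=\pi$. This proves (P1).

An interval shorter than $4$ misses $0$ or $4$. Since $m_0=1/2$ and $m_4=1-\alpha+4\varepsilon$, (P2) holds for small $\varepsilon$.

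*Case $\alpha<1/2$.* Take $W=2$, $M>4C$, and centre $Ms/(2N)$. The interval contains $0$ on the bulk and $M/2$ on the tail. With $\rho=(p/32)^N$, put
$$\nu'=\nu+\rho\big(|H|-\mathcal I|H|\big).$$
This measure is matched, has mass one, and is supported on the bulk and the tail. On the tail it equals $\rho|H|$. It is nonnegative because, for $j\le k$,
$$\rho\,\big|(\mathcal I|H|)(j)\big|\le\rho(k+1)16^N\le p^N/2\le\nu(j).$$

Let $\mu=(\nu+\nu')/2$, and set
$$\mu_0=\alpha\mu-4\varepsilon H,\qquad\mu_{M/2}=\alpha\nu'/2 .$$
The remainder is
$$\mu-\mu_0-\mu_{M/2}=(1-\alpha)\nu/2+(1-2\alpha)\nu'/2+4\varepsilon H .$$
Divide it equally among $\lceil2/\alpha\rceil$ further integer multiples of $M/2$. All these measures are nonnegative when $8\varepsilon\le\rho\min\{\alpha,1-2\alpha\}$.

We have $\mu_0=\alpha\mu$ on the bulk and $\mu_{M/2}=\alpha\mu$ on the tail, which proves (P1). An interval of length $2C$ contains at most one atom, and every atom has mass at most $\max\{\alpha-4\varepsilon,\alpha/2\}$. This proves (P2) for small $\varepsilon$.

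In both cases, all requirements hold with $k=\lfloor c_1\log(1/\varepsilon)\rfloor\ge1$, for a small constant $c_1$ and sufficiently small $\varepsilon$. Since $\varepsilon\ge1/d$, we have $N=O(\log d)$.

**Step 3: hiding the count.** Let $X=(1,\xi)/\sqrt d$, where $\xi\in\{0,1\}^{d-1}$. Under the null law $\mathcal D_0$, the coordinates of $\xi$ are independent Bernoulli$(p)$ variables, and $Y$ is independent of them with masses $m_y$.

For a set $V$ of $N$ coordinates, define $\mathcal D_V$ as follows. Draw $(s,Y)$ from Step 2, then draw $\xi$ from its null law conditioned on $\sum_{i\in V}\xi_i=s$. By (P1), $\mathcal D_V$ has a conditionally valid linear interval of constant width $W$. Its coefficient vectors have norm $O(\sqrt d)$, so it is $(W,d)$-valid for large $d$.

The likelihood ratio of $\mathcal D_V$ to $\mathcal D_0$ is $1+\Delta_V$, where
$$\Delta_V=\frac{\mu_y(s)}{m_y\pi(s)}-1,\qquad|\Delta_V|\le p^{-N}.$$
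Given $s$, the null expectation of a monomial of degree at most $k$ in $\xi_V$ is a polynomial of degree at most $k$ in $s$. Since $\mu_y$ is matched, $\Delta_V$ therefore has null conditional mean zero given $Y$ and any set of at most $k$ coordinates. If $|V\cap V'|\le k$, then $\Delta_V$ and $\Delta_{V'}$ are independent and centred given $(Y,\xi_{V\cap V'})$. They are thus orthogonal in $L^2(\mathcal D_0)$.

For large $d$, there is a prime $n$ with $\max\{N,\sqrt d\}\le n\le(d-1)/N$. Fix $N$ points of $\mathbb F_n$ and take the graphs over these points of all polynomials of degree at most $k$. This gives a family $\mathcal V$ of at least $d^{k/2}$ sets of size $N$, inside $Nn\le d-1$ coordinates, with pairwise intersections of size at most $k$. By Bessel's inequality, every $|\varphi|\le1$ satisfies
$$\sum_{V\in\mathcal V}\big(\mathbb E_{\mathcal D_V}\varphi-\mathbb E_{\mathcal D_0}\varphi\big)^2\le p^{-2N}.\tag{8}$$

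**Step 4: the learner.** For each $\mathcal D_V$, let the oracle return the null expectation whenever the tolerance permits it. Fix the random bits of a learner of cost $T$, and run it with null answers. By (8), this is its actual run for all but $p^{-2N}T^3$ sets $V$.

For the output $\hat I$ of this run, define
$$\varphi(x,y)=\mathbb P\big(y\in\hat I(x),\ |\hat I(x)|\le CW\big),$$
where the probability is over the predictor's randomness. Independence and (P2) give $\mathbb E_{\mathcal D_0}\varphi\le\alpha-4\varepsilon$. Success on $\mathcal D_V$ requires $\mathbb E_{\mathcal D_V}\varphi\ge\alpha-2\varepsilon$. By (8), this holds for at most $p^{-2N}\varepsilon^{-2}$ sets.

Averaging over the random bits and a uniform $V\in\mathcal V$ yields
$$\tfrac23\le p^{-2N}\big(T^3+\varepsilon^{-2}\big)\,d^{-k/2}.$$
Both $p^{-2N}$ and $\varepsilon^{-2}$ are $e^{O(k)}$. Hence $T\ge d^{k/7}$ for sufficiently large $d$. The condition $1/d\le\varepsilon\le c$ makes $d$ large and $\varepsilon$ small once $c$ is small enough. Since $k\ge(c_1/2)\log(1/\varepsilon)$, the theorem follows. ∎
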